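\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\K{\mathcal K}
\def\F{\mathcal F}
\def\W{\mathcal W}
\def\Reg{\mathrm{Regret}}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Online Convex Optimization without tail assumptions.\\ The minimax rate under stochastic exp-concavity.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic online convex optimization, logarithmic regret bounds are known to hold with high probability when the losses are stochastically exp-concave and the gradients are sub-gaussian. We remove the second assumption and determine the minimax rate with gradient feedback. In dimension $d$, for an exp-concavity constant $\alpha$ and a confidence level $1-\delta$, it is
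\[
\frac{d\log T}{\alpha}\Big(1+\frac{\log(1/\delta)}{\log^2(d\log T)}\Big)
\]
up to numerical constants, once $T$ exceeds a fixed polynomial in $d$ and $\log(1/\delta)$. The upper bound is any-time valid, holds on every convex body, and involves neither a diameter nor a gradient bound. The lower bound shows that the horizon and the confidence level cannot be decoupled, even if a moment of any fixed order is bounded. We apply the result to volatility forecasting for heavy-tailed time series.
\end{abstract}

\section{Introduction}

We work in the Stochastic Online Convex Optimization (SOCO) framework of \citet{W}. Let $\K\subset\R^d$ be a convex body and let $(\ell_t)$ be random loss functions on $\K$, adapted to a filtration $(\F_t)$. At step $t$ the learner chooses an $\F_{t-1}$-measurable point $x_t\in\K$ and then observes $\nabla\ell_t(x_t)$. It is evaluated through the conditional risks $L_t=\E[\ell_t\mid\F_{t-1}]$, which it never sees:
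\[
\Reg_T=\sup_{x\in\K}R_T(x),\qquad R_T(x)=\sum_{t=1}^T\big(L_t(x_t)-L_t(x)\big).
\]

The first main theorem of \citet{W} concerns the Online Newton Step (ONS). It assumes stochastic exp-concavity with a known constant $\alpha$, and conditionally sub-gaussian gradients with scale $G$ and second moment at most $G_2^2$. If $D$ is the diameter of $\K$, it gives with probability $1-3\delta$ a bound of order
\begin{equation}\label{eq:source}
\frac1\alpha+\frac d\alpha\log\big(1+\alpha^2D^2(TG_2^2+G^2\log\delta^{-1})\big)+\Big(\frac1\alpha+\alpha G^2D^2\Big)\log\delta^{-1}.
\end{equation}
Stochastic exp-concavity involves two moments of the gradients only. The tail assumption is much more demanding. In volatility forecasting, for instance, the gradient is affine in the squared observation, so that even gaussian observations violate it. We ask what can be achieved without it.

Our main result, Theorem~\ref{th:main} in Section~\ref{sec:upper}, needs stochastic exp-concavity alone. With $m_T=(d+1)\log(eT)$ and a numerical constant $C$, it states that with probability $1-\delta$
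\begin{equation}\label{eq:rate}
\Reg_T\le \frac{C\,m_T}{\alpha}\Big(1+\frac{\log\delta^{-1}}{\log^2m_T}\Big)\qquad\text{for all }T\ge1.
\end{equation}
The algorithm runs exponential weights on Huber surrogate losses and rejects gradients of high leverage. An upper bound on $\alpha$ is enough to tune it, at a logarithmic cost. For sub-gaussian gradients, the same algorithm without rejection gives a bound of the form \eqref{eq:source}. Against a fixed competitor it also reduces the coefficient $\alpha G^2D^2$ to $GD$.

Our second result, Theorem~\ref{th:lower} in Section~\ref{sec:lower}, shows that \eqref{eq:rate} is optimal, including the denominator $\log^2m_T$. In particular the additive form $O(d\log T+\log\delta^{-1})$ is unattainable under heavy tails. The obstruction is that the curvature of the risks has to be inferred from the size of the gradients. A few large gradients do not prove that the curvature is large, and the environment can exploit this doubt in every direction and at every scale. Section~\ref{sec:arch} contains the application to volatility forecasting.

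For exp-concave losses with bounded gradients, $O(d\log T)$ regret is due to \citet{HAK}. High-probability versions for iid losses were given by \citet{MZJ} and \citet{Me}. The closest work after \citet{W} that we know of is \citet{LGW}. It treats sub-exponential noise under the same exp-concavity condition and obtains comparator-adaptive bounds of order $\sqrt T$. Heavy-tailed gradients are studied by \citet{ZC} and \citet{Liu}, who do not use exp-concavity. We are not aware of an earlier high-probability logarithmic bound under stochastic exp-concavity alone, or of a lower bound of the form \eqref{eq:rate}.

Several of our tools have known origins. Exponential weights on second-order surrogate losses are developed by \citet{HEK} and \citet{EKH}. Learning the prediction and the learning rate jointly on a cone is used by \citet{YSZKZ}, where earlier references can be found. Huber losses with leverage-dependent weights appear in heavy-tailed linear bandits \citep{HZWY}. Our scalar deviation inequality is of the type introduced by \citet{Ca}. Our matrix inequalities adapt the barrier method of \citet{BSS}, see also \citet{SV} and its online form in \citet{CMP}, and the trace-power potentials of \citet{ALO} and \citet{LS}.

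\section{Preliminaries and assumptions}\label{sec:prel}

We write $\E_{t-1}=\E[\,\cdot\mid\F_{t-1}]$ and $Y_t(x)=\nabla\ell_t(x_t)^\top(x_t-x)$. The conditional law of $\ell_t$ may depend on $x_1,\dots,x_t$. The symbols $\lesssim$ and $\gtrsim$ hide numerical constants only. Throughout, $0<\delta\le1/e$ and $\Lambda=\log\delta^{-1}\ge1$. We keep the two basic assumptions of \citet{W}.

\medskip\noindent{\bf (H1)} The set $\K$ is a convex body of diameter $D$. The losses are continuously differentiable with integrable gradients, and $\nabla L_t=\E_{t-1}[\nabla\ell_t]$.

\medskip\noindent{\bf (H2)} There is $\alpha>0$ such that a.s., for all $t\ge1$ and $x,y\in\K$,
\[
L_t(y)\le L_t(x)+\nabla L_t(y)^\top(y-x)-\frac\alpha2\E_{t-1}\big[(\nabla\ell_t(y)^\top(y-x))^2\big].
\]

No separate moment assumption is needed, because {\bf (H2)} contains one.

\begin{proposition}\label{prop:self}
Under {\bf (H1)} and {\bf (H2)}, a.s.\ for all $x,y\in\K$,
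\[
\E_{t-1}\big[(\nabla\ell_t(y)^\top(y-x))^2\big]\le\frac6{\alpha^2},\qquad L_t(y)-L_t(x)\le\frac1{2\alpha}.
\]
\end{proposition}
\begin{proof}
Let $u^2$ be the expectation above and $v^2$ the same quantity with $x$ and $y$ exchanged, where $u,v\ge0$. Both are finite by {\bf (H2)}, which gives $L_t(y)-L_t(x)\le u-\alpha u^2/2\le1/(2\alpha)$. Adding the symmetric inequality yields $(\alpha u-1)^2+(\alpha v-1)^2\le2$. Hence $\alpha u\le1+\sqrt2<\sqrt6$.
\end{proof}

We use coordinates adapted to $\K$. Put $n=d+1$ and let $v_0,\dots,v_d$ be the vertices of a simplex of maximal volume in $\K$. Let $b(x)\in\R^n$ be the barycentric coordinates of $x$. Cramer's rule and maximality give $\|b(x)\|_\infty\le1$ on $\K$. Define the convex body
\[
\W=\{\lambda b(x):\ 0\le\lambda\le1,\ x\in\K\}\subset[-1,1]^n.
\]
The learner chooses a parameter $a\ge\alpha$. From now on,
\[
\rho=a/\alpha,\qquad m_T=n\log(e\rho T),\qquad h_t=a\big(Y_t(v_0),\dots,Y_t(v_d)\big)^\top .
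\]
The vector $h_t$ is observed, and $h_t^\top b(x)=aY_t(x)$ because $Y_t$ is affine. Let $\Sigma_t=\E_{t-1}[h_th_t^\top]$ and $V_T=I+\sum_{t\le T}\Sigma_t$. Proposition~\ref{prop:self} implies
\begin{equation}\label{eq:V}
\tr V_T\le7n\rho^2T,\qquad \log\det V_T\le n\log(7\rho^2T)\le2m_T.
\end{equation}

\section{Filtered exponential weights achieve fast rates without tail assumptions}\label{sec:upper}

Conditions {\bf (H1)} and {\bf (H2)} are in force in this section. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Surrogate losses}

Under heavy tails the observed squares $Y_t(x)^2$ can be far larger than their conditional means, so {\bf (H2)} does not compensate a quadratic surrogate. We use the Huber function instead:
\begin{equation}\label{eq:huber}
H(y)=\min_{\omega\ge0}\Big\{\frac{y^2}{1+\omega}+\omega\Big\}=\begin{cases}y^2,&|y|\le1,\\2|y|-1,&|y|>1.\end{cases}
\end{equation}
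The first inequality shows that any step may be ignored at a constant price, however large its gradient.

\begin{proposition}\label{prop:sur}
Fix $w\in\R^n$ and let $y_t=h_t^\top w$. With probability at least $1-\delta$, for all $T\ge1$ and all $\mathcal I\subset\{1,\dots,T\}$,
\[
\sum_{t=1}^T\E_{t-1}[y_t-y_t^2]\le\sum_{t\in\mathcal I}\big(y_t+H(y_t)\big)+\frac{T-|\mathcal I|}3+\log\delta^{-1}.
\]
\end{proposition}

The second one controls the Huber terms. If the observed squares exceed the predictable ones by a large factor $\tau$, then $\tau$ only multiplies $\log\delta^{-1}$.

\begin{proposition}\label{prop:huber}
Fix $\tau\ge1$. With probability at least $1-\delta$, for all $T\ge1$, $\mathcal I\subset\{1,\dots,T\}$ and $w\in\R^n$,
\[
\sum_{t\in\mathcal I}H(h_t^\top w)\le4w^\top V_Tw+\frac1\tau\sum_{t\in\mathcal I}(h_t^\top w)^2+12m_T+3\tau\log\delta^{-1}.
\]
\end{proposition}

The third one provides such a factor $\tau$ when the leverage of each step is capped.

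\begin{proposition}\label{prop:filter}
Fix $S\ge1$ and $0<\beta\le1$. Let $A_0=I$ and $A_t=A_{t-1}+c_th_th_t^\top$, where $c_t\in[0,1]$ is $\F_t$-measurable and $c_th_t^\top A_{t-1}^{-1}h_t\le\beta$. With probability at least $1-\delta$,
\[
A_t\preceq\exp\Big(2\sqrt{\beta\log(3m_S/\delta)}\Big)V_t\qquad\text{for all }t\le S.
\]
\end{proposition}

\subsection{The stochastic regret analysis of filtered exponential weights}

\begin{algorithm}[h]
\caption{Filtered exponential weights}\label{alg}
{\bf Parameters:} $a>0$ and predictable thresholds $\beta_t\in(0,\infty]$.\\
{\bf Initialization:} $A_0=I$ and $F_0=0$.\\
{\bf Predict:} $x_t=\sum_i\bar w_{t,i}v_i/\sum_i\bar w_{t,i}$, where $\bar w_t$ is the mean of the density proportional to $e^{F_{t-1}}$ on $\W$.\\
{\bf Observe:} $\nabla\ell_t(x_t)$. Form $h_t$ and its leverage $s_t=h_t^\top A_{t-1}^{-1}h_t$.\\
{\bf Recursion:} If $s_t\le\beta_t$, \emph{accept} the step:
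\[
A_t=A_{t-1}+h_th_t^\top,\qquad F_t(w)=F_{t-1}(w)+h_t^\top w-64H(h_t^\top w).
\]
Otherwise \emph{reject} it: $A_t=A_{t-1}+(\beta_t/s_t)h_th_t^\top$ and $F_t=F_{t-1}$.
\end{algorithm}

Let $\mathcal I_T$ be the set of steps accepted by Algorithm~\ref{alg} up to time $T$, and let $N_T=T-|\mathcal I_T|$. The weights are log-concave, and this property replaces the usual boundedness of the gradients.

\begin{proposition}\label{prop:ew}
For every sequence of gradients, every $T\ge1$ and every $w\in\W$,
\[
\sum_{t\in\mathcal I_T}h_t^\top w\le64\sum_{t\in\mathcal I_T}H(h_t^\top w)+E_T,\qquad E_T=1+n\log\Big(1+258\sum_{t\in\mathcal I_T}\|h_t\|_1\Big).
\]
\end{proposition}

A threshold $\beta$ leads to at most about $m_T/\beta$ rejections. By Proposition~\ref{prop:huber} we can afford $\tau\approx m_T^{3/4}$, and Proposition~\ref{prop:filter} then allows $\beta\approx\log^2(m_T)/\Lambda$. This explains the tuning in our main result.

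\begin{theorem}\label{th:main}
Assume {\bf (H1)} and {\bf (H2)} with $\alpha\le a$. Run Algorithm~\ref{alg} with
\[
\beta_t=\min\Big\{1,\frac{\log^2(e+\log\det A_{t-1})}{16\Lambda}\Big\}.
\]
With probability at least $1-\delta$,
\[
\Reg_T\lesssim\frac{m_T}\alpha\Big(1+\frac{\log\delta^{-1}}{\log^2m_T}\Big)\qquad\text{for all }T\ge1.
\]
\end{theorem}

The algorithm uses $\K$, $a$ and $\delta$ only. The choice $a=\alpha$ gives \eqref{eq:rate}. Overestimating $\alpha$ by a fixed power of $T$ changes the bound by a constant factor.

\subsection{Sub-gaussian gradients}

To compare with \eqref{eq:source} in its own setting, we use the first of the three inequalities in the tail condition of \citet{W}.

\medskip\noindent{\bf (H3)} For all $k,t\ge1$ and $x\in\K$, a.s., $\E_{t-1}[Y_t(x)^{2k}]\le k!\,(GD)^{2(k-1)}\E_{t-1}[Y_t(x)^2]$.

\begin{theorem}\label{th:light}
Assume {\bf (H1)}, {\bf (H2)} with $\alpha\le a$, and {\bf (H3)}. Run Algorithm~\ref{alg} with $\beta_t=\infty$, and fix $x\in\K$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $T\ge1$:
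\[
\Reg_T\lesssim\frac{m_T}\alpha+\Big(\frac1\alpha+\alpha G^2D^2\Big)\log\delta^{-1},\qquad
R_T(x)\lesssim\frac{m_T}\alpha+\Big(\frac1\alpha+GD\Big)\log\delta^{-1}.
\]
\end{theorem}

This tuning depends on neither $G$ nor $\delta$. The martingale argument behind \eqref{eq:source} is written for a deterministic competitor. Our first bound covers the supremum over $\K$, and our second one improves the dependence on $GD$ for a deterministic competitor.

\subsection{A filtered ONS}

Algorithm~\ref{alg} requires the mean of a log-concave density at each step. At the price of a factor $O(\log^2m_T)$ in the regret, the filter can be combined with ONS instead. Fix a horizon $S$, take $a=\alpha$ and $\beta_t=1/\log(6m_S/\delta)$, and update $A_t$ as in Algorithm~\ref{alg}. Start from any $x_1\in\K$. Keep $x_{t+1}=x_t$ after a rejected step. After an accepted step, set
\[
x_{t+1}=\arg\min_{x\in\K}\big\|b(x)-b(x_t)-26A_t^{-1}h_t\big\|_{A_t},\qquad\text{where }\|z\|_A^2=z^\top Az .
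\]
Once the simplex is known, a step costs $O(d^2)$ operations and at most one projection.

\begin{proposition}\label{prop:ons}
Under {\bf (H1)} and {\bf (H2)}, with probability at least $1-\delta$, the filtered ONS satisfies $\Reg_T\lesssim\alpha^{-1}m_S\log(m_S/\delta)$ for all $T\le S$.
\end{proposition}

\section{No algorithm achieves a faster rate}\label{sec:lower}

In this section $m_T=(d+1)\log(eT)$. An algorithm may know $\alpha$, $T$ and $\delta$. It may be randomized, with its seed included in $\F_0$. It observes $\nabla\ell_t(x_t)$ and, if it wishes, $\ell_t(x_t)$.

\begin{theorem}\label{th:lower}
There is a numerical constant $c>0$ with the following property. Let $\K=[-1,1]^d$ and $\alpha>0$, let $\nu\ge2$ be an integer, and assume $T\ge\max\{\Lambda^2,(16m_T)^{2\nu+2}\}$. For every algorithm there is a SOCO problem satisfying {\bf (H1)}, {\bf (H2)} and $\E_{t-1}\|\alpha\nabla\ell_t(x_t)\|^\nu\le1$ for which
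\[
\P\Big(\Reg_T\ge\frac{c\,m_T}{\nu\alpha}\Big(1+\frac{\log\delta^{-1}}{\log^2m_T}\Big)\Big)>\delta .
\]
\end{theorem}

For $\nu=2$ this matches Theorem~\ref{th:main}. For $\Lambda=m_T$ the lower bound has order $m_T^2/(\nu\alpha\log^2m_T)$, whereas an additive bound would have order $m_T/\alpha$. Thus \eqref{eq:source} cannot be extended to gradients with a bounded moment of fixed order, whatever the algorithm, and already for $d=1$.

The proof has about $m_T/\log m_T$ stages, one for each coordinate and scale. In each stage the learner must see about $\Lambda/\log m_T$ large gradients before it can rule out that they are accidental, and each of them costs it a constant. The change of measure on a rare atom is familiar from mean estimation \citep{DLLO}. The point of the construction is that the whole budget $\Lambda$ can be reused at every stage.

\section{Probabilistic forecasting of heavy-tailed time series}\label{sec:arch}

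We revisit the clipped ARCH forecaster of \citet{W}. Let $(y_t)$ be a time series, $1<c<2$ and $\bar\sigma>0$. The forecast of $y_t$ is $\mathcal N(0,\widehat\sigma_t^2(x))$, where
\[
\widehat\sigma^2_t(x)=\frac{c\bar\sigma^2}2+\sum_{j=1}^dx_j(y_{t-j}^2\wedge\bar\sigma^2),\qquad x\in\K=\{x\ge0:\|x\|_1\le1-c/2\}.
\]
The loss is the logarithmic score. Hence $\Reg_T$ is the excess cumulative Kullback--Leibler divergence over the best forecaster of the family, whenever these divergences are finite.

\begin{corollary}
Assume that $\sigma_t^2=\E_{t-1}[y_t^2]\in[c\bar\sigma^2/2,\bar\sigma^2]$ and $\E_{t-1}[y_t^4]\le\kappa\bar\sigma^4$ a.s. Then Theorem~\ref{th:main} applies with $a=1$ and $\alpha=(c-1)c^4/(8(1+\kappa))$.
\end{corollary}
\begin{proof}
The variance $s=\widehat\sigma_t^2(x)$ is affine in $x$ and lies in $[c\bar\sigma^2/2,\bar\sigma^2]$. Up to a constant the loss is $f(s)=(\log s+y_t^2/s)/2$. On this interval,
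\[
\E_{t-1}[f''(s)]=\frac{2\sigma_t^2-s}{2s^3}\ge\frac{c-1}{2\bar\sigma^4},\qquad
\E_{t-1}[f'(s)^2]=\frac{\E_{t-1}[(s-y_t^2)^2]}{4s^4}\le\frac{4(1+\kappa)}{c^4\bar\sigma^4}.
\]
Taylor's formula gives {\bf (H2)} with $\alpha$ equal to the ratio of these two bounds. Finally $\kappa\ge c^2/4$ by Jensen's inequality, so $\alpha\le1$.
\end{proof}

The learner does not need to know $\kappa$. The corollary covers gaussian innovations and Student innovations with more than four degrees of freedom, both of which are excluded by {\bf (H3)}.

\section{Conclusion and future works}

Stochastic exp-concavity is by itself sufficient for logarithmic regret with high probability, and \eqref{eq:rate} is the minimax rate for long horizons. We have not optimized the numerical constants. Three questions remain open. We do not know whether the exact rate can be reached at the computational cost of ONS. The lower bound does not cover short horizons. It also relies on gradient feedback, and a learner that sees the whole function $\ell_t$ might do better.

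\appendix
\section{Proofs of the main results}\label{app:proofs}

The classical facts we use are stated in Appendix~\ref{app:aux}. We also need the elementary inequality
\begin{equation}\label{eq:elem}
e^{y-H(y)}\le1+y+y^2,\qquad y\in\R,
\end{equation}
whose right-hand side is at least $3/4$. For $y\le1$ it follows from $e^y\le1+y+y^2$. For $y>1$ the left-hand side is $e^{1-y}\le1$.

\subsection{Proof of Proposition \ref{prop:sur}}

Since $1+u\le e^u$, the process $\prod_{t\le T}(1-y_t+y_t^2)\exp(\E_{t-1}[y_t-y_t^2])$ is a positive supermartingale. By Ville's inequality, with probability at least $1-\delta$ and for all $T$,
\[
\sum_{t\le T}\E_{t-1}[y_t-y_t^2]\le\sum_{t\le T}-\log(1-y_t+y_t^2)+\log\delta^{-1}.
\]
Each term of the last sum is at most $\log(4/3)\le1/3$. By \eqref{eq:elem} applied to $-y_t$, it is also at most $y_t+H(y_t)$. \qed

\subsection{Proof of Proposition \ref{prop:huber}}

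Set $X_0=I$ and define recursively
\[
P_t=X_{t-1}+\Sigma_t,\qquad\omega_t=h_t^\top P_t^{-1}h_t,\qquad X_t=P_t-\frac{h_th_t^\top}{4(1+\omega_t)}.
\]
Since $h_th_t^\top\preceq\omega_tP_t$, all these matrices are positive definite. Summing the recursion gives
\begin{equation}\label{eq:barrier}
\sum_{t\le T}\frac{h_th_t^\top}{1+\omega_t}=4(V_T-X_T)\preceq4V_T,\qquad X_T\preceq V_T.
\end{equation}
The matrix $P_t$ is $\F_{t-1}$-measurable. By concavity of $\log\det$ and the matrix determinant lemma,
\begin{align*}
\log\det P_t-\log\det X_{t-1}&\ge\tr(P_t^{-1}\Sigma_t)=\E_{t-1}[\omega_t],\\
\log\det X_t-\log\det P_t&=\log\Big(1-\frac{\omega_t}{4(1+\omega_t)}\Big)\ge-\frac{\omega_t\wedge1}3.
\end{align*}
Let $\Omega_T=\sum_{t\le T}\omega_t\wedge\tau$. Summing and using \eqref{eq:V}, we get $\sum_{t\le T}\E_{t-1}[\omega_t]\le2m_T+\Omega_T/3$.

Next, $e^u\le1+2u$ on $[0,1]$, so $\exp\{(\Omega_T-2\sum_{t\le T}\E_{t-1}[\omega_t])/\tau\}$ is a supermartingale. With probability at least $1-\delta$ we therefore have $\Omega_T\le4m_T+2\Omega_T/3+\tau\log\delta^{-1}$ for all $T$. This reads $\Omega_T\le12m_T+3\tau\log\delta^{-1}$. Finally, the choice $\omega=\omega_t\wedge\tau$ in \eqref{eq:huber} gives
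\[
H(h_t^\top w)\le\frac{(h_t^\top w)^2}{1+\omega_t}+\frac{(h_t^\top w)^2}\tau+\omega_t\wedge\tau.
\]
Sum over $t\in\mathcal I$ and apply \eqref{eq:barrier}. \qed

\subsection{Proof of Proposition \ref{prop:filter}}

Put $q=\sqrt{\log(3m_S/\delta)/\beta}\ge1$, $\kappa=e^{q\beta}$ and $\Phi_t=\tr[(V_t^{-1/2}A_tV_t^{-1/2})^q]$. Fix $t$ and consider the $\F_{t-1}$-measurable matrices
\[
M=V_t^{-1/2}A_{t-1}V_t^{-1/2},\qquad B=V_t^{-1/2}\Sigma_tV_t^{-1/2},\qquad0\preceq B\prec I.
\]
The matrix $V_{t-1}^{-1}A_{t-1}$ is similar to $M^{1/2}(I-B)^{-1}M^{1/2}$, which dominates $M+M^{1/2}BM^{1/2}$. The map $X\mapsto\tr X^q$ is monotone and convex on positive matrices. Hence
\begin{equation}\label{eq:down}
\Phi_{t-1}\ge\tr M^q+q\tr(M^qB).
\end{equation}
Let $z=\sqrt{c_t}\,M^{-1/2}V_t^{-1/2}h_t$. Then $\|z\|^2\le\beta$, and so $(I+zz^\top)^q\preceq I+q\kappa zz^\top$. The Araki--Lieb--Thirring inequality gives
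\[
\Phi_t=\tr\big[(M^{1/2}(I+zz^\top)M^{1/2})^q\big]\le\tr M^q+q\kappa\,z^\top M^qz.
\]
Since $c_t\le1$, we have $\E_{t-1}[z^\top M^qz]\le\tr(M^{q-1}B)$. We combine this with \eqref{eq:down} and with the scalar inequality $qu^{q-1}(\kappa-u)\le\kappa^q-u^q\le\kappa^q$ for $u>0$:
\[
\E_{t-1}[\Phi_t]-\Phi_{t-1}\le\tr\big(qM^{q-1}(\kappa I-M)B\big)\le\kappa^q\tr B\le\kappa^q\log\frac{\det V_t}{\det V_{t-1}}.
\]
By \eqref{eq:V}, the process $\Phi_t+\kappa^q(2m_S-\log\det V_t)$, $t\le S$, is thus a supermartingale that dominates $\Phi_t$. Its initial value is $n+2m_S\kappa^q\le3m_S\kappa^q$. Ville's inequality yields
\[
\P\Big(\max_{t\le S}\Phi_t>\kappa^{2q}\Big)\le3m_S\kappa^{-q}=\delta.
\]
Outside this event, $A_t\preceq\kappa^2V_t$ for all $t\le S$, which is the claim. \qed

\subsection{Proof of Proposition \ref{prop:ew}}

Write $\psi(y)=y-64H(y)$. The function $F_{t-1}$ is concave. Its mean $\bar w_t$ is a positive multiple of $b(x_t)$, and $h_t^\top b(x_t)=0$. Hence, if $w$ has the density proportional to $e^{F_{t-1}}$ on $\W$, then $h_t^\top w$ is centered and log-concave. Lemma~\ref{lem:lc} shows that $\int_\W e^{F_t}$ is non-increasing in $t$. It is therefore at most $\mathrm{vol}(\W)$.

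We finish with the volume argument used by \citet{HAK}. Fix $w\in\W$ and let $\varepsilon=(1+258\sum_{t\in\mathcal I_T}\|h_t\|_1)^{-1}$. The function $\psi$ is $129$-Lipschitz and $\W\subset[-1,1]^n$. So $F_T\ge F_T(w)-1$ on $(1-\varepsilon)w+\varepsilon\W$, a subset of $\W$ of volume $\varepsilon^n\mathrm{vol}(\W)$. It follows that $F_T(w)\le1+n\log(1/\varepsilon)$. \qed

\subsection{Proof of Theorem \ref{th:main}}

\paragraph{One competitor.} For $x\in\K$ let $w=b(x)/(660\rho)$ and $y_t=h_t^\top w=\alpha Y_t(x)/660$. Put
\[
Q_T=\sum_{t\in\mathcal I_T}y_t^2,\qquad \bar Q_T=\sum_{t\le T}\E_{t-1}[y_t^2],\qquad\text{so that}\quad w^\top V_Tw\le n+\bar Q_T.
\]
Condition {\bf (H2)} gives $\alpha R_T(x)/660\le\sum_{t\le T}\E_{t-1}[y_t]-330\bar Q_T$. On the event of Proposition~\ref{prop:sur} at level $\delta_1$, Proposition~\ref{prop:ew} gives
\[
\sum_{t\le T}\E_{t-1}[y_t]\le\bar Q_T+65\sum_{t\in\mathcal I_T}H(y_t)+E_T+\frac{N_T}3+\log\delta_1^{-1}.
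\]
If the event of Proposition~\ref{prop:huber} at level $\delta_2$ holds as well, we obtain for all $T$
\begin{equation}\label{eq:master}
\frac{\alpha R_T(x)}{660}\le65\Big(\frac{Q_T}\tau-\bar Q_T\Big)+1040\,m_T+195\,\tau\log\delta_2^{-1}+\log\delta_1^{-1}+\frac{N_T}3+E_T.
\end{equation}
This holds for any choice of thresholds.

\paragraph{Horizons.} We use the horizons $S=2^{2^j}$, $j\ge0$. They satisfy $\sum_S1/m_S\le2$. The smallest $S\ge T$ is at most $\max\{2,T^2\}$, so that $m_T\le m_S\le2m_T$. Fix $S$ and write $m=m_S$. It suffices to prove that, with probability at least $1-\delta/(2m)$,
\[
\alpha\,\Reg_T\lesssim m+m\Lambda/\log^2m\qquad\text{for all }T\le S.
\]
Proposition~\ref{prop:self} gives $\alpha\Reg_T\le S/2$, so we may assume $d\le S$. Then $n\le e\rho S$ and $m\le(e\rho S)^2$, whence $n\log m\le2m$.

\paragraph{The filter.} Let $\tau=C_0m^{3/4}$ and $U=(4+\log C_0)m$, where $C_0\ge1$ is a numerical constant chosen below. By \eqref{eq:V}, $\log\det(\tau V_t)\le U$ for $t\le S$. Let $u_t=\log\det A_t$, a non-decreasing sequence. As long as $u_{t-1}\le U$, we have
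\[
\beta_t\le\beta:=\min\{1,\log^2(e+U)/(16\Lambda)\}.
\]
Apply Proposition~\ref{prop:filter} at level $\delta/(6m)$ to the sequence $(A_t)$ stopped at the first $t$ such that $u_t>U$. The resulting factor is
\[
\exp\Big(2\sqrt{\beta(\Lambda+\log(18m^2))}\Big)\le\sqrt{e+U}\,\exp\Big(2\sqrt{\log(18m^2)}\Big)\le C_1\sqrt{6+\log C_0}\;m^{3/4},
\]
where $C_1$ does not depend on $C_0$. Choose $C_0$ so that the right-hand side is at most $\tau$. On the event of the proposition the sequence is not stopped by time $S$, since $A_t\preceq\tau V_t$ forces $u_t\le U$. Therefore
\begin{equation}\label{eq:good}
A_T\preceq\tau V_T\quad\text{and}\quad u_T\le U\qquad\text{for all }T\le S.
\end{equation}

We draw three consequences of \eqref{eq:good}. First, $Q_T\le w^\top A_Tw\le\tau(n+\bar Q_T)$ for every $x$. Second, \eqref{eq:V} gives
\[
\sum_{t\in\mathcal I_T}\|h_t\|_1\le\sqrt{nS\tr A_T}\le\sqrt{7\tau}\,n\rho S,
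\]
so $E_T\lesssim m$. Third, a rejection increases $u_t$ by $\log(1+\beta_t)\in[\beta_t/2,1]$. We always have $\beta_t\ge1/(16\Lambda)$, and $\beta_t\ge\min\{1,\log^2(m)/(64\Lambda)\}$ once $u_{t-1}>\sqrt m$. Counting the rejections before and after that time,
\[
N_T\le32\Lambda(\sqrt m+1)+2U\Big(1+\frac{64\Lambda}{\log^2m}\Big)\lesssim m+\frac{m\Lambda}{\log^2m}.
\]

\paragraph{All competitors.} Let $\mathcal G_S$ be the grid of Lemma~\ref{lem:grid}. Apply Proposition~\ref{prop:sur} at each of its points with $\delta_1=\delta/(6m|\mathcal G_S|)$, so that $\log\delta_1^{-1}\le\Lambda+4m$. Apply Proposition~\ref{prop:huber} with $\delta_2=\delta/(6m)$. Together with \eqref{eq:good}, the failure probability is at most $\delta/(2m)$. By \eqref{eq:master} and Lemma~\ref{lem:grid}, for all $T\le S$,
\[
\alpha\,\Reg_T\lesssim m+m^{3/4}\big(\Lambda+\log(6m)\big)+\frac{m\Lambda}{\log^2m}\lesssim m+\frac{m\Lambda}{\log^2m}.
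\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{th:light}}

Now $N_T=0$. As in \citet{W}, expanding the exponential under {\bf (H3)} gives $\E_{t-1}\exp(Y_t(x)^2/(2G^2D^2))\le1+\E_{t-1}[Y_t(x)^2]/(GD)^2$. Hence, for fixed $x$, with probability at least $1-\delta_1$ and for all $T$,
\begin{equation}\label{eq:pois}
\sum_{t\le T}Y_t(x)^2\le2\sum_{t\le T}\E_{t-1}[Y_t(x)^2]+2G^2D^2\log\delta_1^{-1}.
\end{equation}
Let $\Gamma=\alpha GD$. For $\tau\ge2$, inequality \eqref{eq:pois} implies $Q_T/\tau-\bar Q_T\le(\Gamma^2/\tau)\log\delta_1^{-1}$.

We use the same horizons $S$ as above and write $m=m_S$. If $\max\{d,\Gamma,\Lambda\}>S$, both claims follow for $T\le S$ from $\alpha\Reg_T\le S/2$, with $m$ in place of $m_T$. For each other horizon, apply \eqref{eq:pois} and Proposition~\ref{prop:sur} at every point of $\mathcal G_S$ with $\delta_1=\delta/(6m|\mathcal G_S|)$. The total failure probability is at most $2\delta/3$. The grid contains $v_0,\dots,v_d$, so
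\[
\sum_{t\le S}\|h_t\|^2\le n\rho^2\big(12S+2\Gamma^2(\Lambda+4m)\big).
\]
This is bounded by a fixed power of $e\rho S$. Hence $E_T\lesssim m$ for $T\le S$.

For the first claim, apply Proposition~\ref{prop:huber} once, with $\tau=2+\Gamma^2$ and $\delta_2=\delta/3$. Then \eqref{eq:master} and Lemma~\ref{lem:grid} give $\alpha\Reg_T\lesssim m+(1+\Gamma^2)\Lambda$ for $T\le S$.

For the second claim, take $\tau=2+\Gamma$ instead. Also apply \eqref{eq:pois} and Proposition~\ref{prop:sur} at the given $x$ with $\delta_1=\delta$. Then \eqref{eq:master} gives $\alpha R_T(x)\lesssim m+(1+\Gamma)\Lambda$ with probability at least $1-3\delta$, and we replace $\delta$ by $\delta/3$. In both cases we conclude by taking the smallest horizon $S\ge T$. \qed

\subsection{Proof of Proposition \ref{prop:ons}}

Write $m=m_S$ and $\beta=\beta_t$. As before we may assume $d\le S$. By Proposition~\ref{prop:filter}, with probability at least $1-\delta/2$ we have $A_T\preceq e^2V_T$ for all $T\le S$. Then $\log\det A_T\le4m$ and $N_T\le8m/\beta$.

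Fix $x$ and set $w=b(x)/26$, $w_t=b(x_t)/26$ and $y_t=h_t^\top w$. Recall that $h_t^\top w_t=0$. Projections are contractions, so at an accepted step
\[
2y_t\le\|w_t-w\|_{A_t}^2-\|w_{t+1}-w\|_{A_t}^2+h_t^\top A_t^{-1}h_t,
\]
and the last term is at most $\log(\det A_t/\det A_{t-1})$. At a rejected step $w_{t+1}=w_t$. At every step, $\|w_t-w\|^2_{A_t}-\|w_t-w\|^2_{A_{t-1}}=w^\top(A_t-A_{t-1})w$. Summing gives
\[
2\sum_{t\in\mathcal I_T}y_t\le n+w^\top A_Tw+4m.
\]
Moreover $\sum_{t\in\mathcal I_T}H(y_t)\le w^\top A_Tw\le e^2(n+\bar Q_T)$, where $\bar Q_T=\sum_{t\le T}\E_{t-1}[y_t^2]$. Apply Proposition~\ref{prop:sur} at each point of $\mathcal G_S$ at level $\delta/(2|\mathcal G_S|)$. With {\bf (H2)}, we obtain on the grid
\[
\frac{\alpha R_T(x)}{26}\le\sum_{t\le T}\E_{t-1}[y_t]-13\bar Q_T\le\Big(1+\frac{3e^2}2-13\Big)\bar Q_T+O(m/\beta).
\]
The coefficient of $\bar Q_T$ is negative, and Lemma~\ref{lem:grid} concludes. \qed

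\subsection{Proof of Theorem \ref{th:lower}}

Rescaling the losses reduces the problem to $\alpha=1$. Write $m=m_T$. Every loss below depends on a single coordinate $i$, and $z$ denotes the $i$-th coordinate of the current prediction. Steps left over at the end carry the zero loss.

\subsubsection*{The case $\Lambda<8\log^2(120m)$}

It is enough to force $\Reg_T\gtrsim m$ surely. We recall the argument of \citet{TW}. Devote $T'=\lfloor T/d\rfloor\ge\sqrt T$ steps to each coordinate, with losses $(x_i-y_t)^2/8$ and $y_t\in\{-1,1\}$. Their second derivative is $1/4$ and their derivative is at most $1/2$ in absolute value, so all the assumptions hold.

Let $q_{T'}=1/T'$ and $q_{t-1}=q_t+q_t^2$. Since $1/q_{t-1}=1/q_t-1+q_t/(1+q_t)$, backward induction gives $t\le1/q_t\le t+\log T'$ for $t\ge1$. Let $S_t=y_1+\dots+y_t$ and $\zeta=q_tS_{t-1}\in[-1,1]$. Choose $y_t=-1$ if $z\ge\zeta$ and $y_t=1$ otherwise. Then
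\[
z^2-2zy_t+q_tS_t^2-q_{t-1}S_{t-1}^2=(z-\zeta)(z+\zeta-2y_t)+q_t\ge q_t.
\]
The left-hand sides sum to eight times the regret against $S_{T'}/T'$. Hence $\Reg_T\ge\frac d8\log\frac{T'}{1+\log T'}\gtrsim m$.

\subsubsection*{The case $\Lambda\ge8\log^2(120m)$}

\paragraph{Parameters.} Set
\[
k=\Big\lfloor\frac{\log T}{(2\nu+2)\log(16m)}\Big\rfloor\ge1,\qquad J=dk\le m,\qquad\varepsilon=\frac1{8J},\qquad\theta=\frac1{120J},
\]
\[
\kappa=\log\frac1\theta,\qquad N=\Big\lfloor\frac\Lambda{4\kappa}\Big\rfloor,\qquad R=\frac{JN}{20}.
\]
Then $\Lambda\ge8\kappa^2$, $J\gtrsim m/(\nu\log m)$ and $N\gtrsim\Lambda/\log m$. Since $\Lambda\ge\log^2m$, we get $R\gtrsim(m/\nu)(1+\Lambda/\log^2m)$. We construct environments $\P_0,\dots,\P_J$ and show that $\P_j(\Reg_T\ge R)>\delta$ for at least one $j$.

\paragraph{Losses.} Let $\xi$ be a random variable with conditional moments $\mu=\E_{t-1}[\xi]$ and $s=\E_{t-1}[\xi^2]\le1/100$. We use the loss
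\[
\ell_t(x)=\xi(x_i-z)+s(x_i-z)^2.
\]
The risk has second derivative $2s$ in $x_i$. Everywhere on $\K$, the derivative of the loss has second moment at most $(\sqrt s+4s)^2\le2s$. Thus {\bf (H2)} holds with $\alpha=1$. At $x_t$ the value is $0$ and the derivative is $\xi$, so the learner observes $\xi$ only. The regret of this step against a point with $i$-th coordinate $u$ is
\begin{equation}\label{eq:inst}
\mu(z-u)-s(z-u)^2.
\end{equation}

\paragraph{Environments.} The environment $\P_0$ runs $J$ stages. For each coordinate in turn, it runs one stage at each of the scales $r=1,\varepsilon/2,\dots,(\varepsilon/2)^{k-1}$, in this order. In a stage of scale $r$ let $p=(\varepsilon r)^\nu/10$. There are two kinds of steps.
\begin{itemize}
\item If $z\in[\varepsilon r,3\varepsilon r]$, the step is a \emph{trial}: $\xi=1/(4\varepsilon r)$ with probability $p$, and $\xi=0$ otherwise.
\item If not, the step is a \emph{push}: $\xi=\mathrm{sign}(z-2\varepsilon r)/10$.
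\end{itemize}
The stage ends after $N/p$ trials or $40R/(\varepsilon r)$ pushes, whichever comes first. Both numbers are integers. For $1\le j\le J$, the environment $\P_j$ agrees with $\P_0$ before stage $j$. In stage $j$ it uses the same stopping rule, but its trials are nonzero with probability $\theta p$. After stage $j$ its losses are zero.

In all cases $s\le1/100$ and $\E_{t-1}|\xi|^\nu\le1$. Since $1/(\varepsilon r)\le(16J)^k$, the total number of steps is at most
\[
11JN(16J)^{\nu k}\le\Lambda(16m)^{(\nu+1)k}\le\Lambda\sqrt T\le T.
\]

\paragraph{Pushes.} For a given stage, let $\Pi(u)$ be the sum of \eqref{eq:inst} over its pushes. It is a concave function of $u$. At a push, $\Delta=|z-2\varepsilon r|$ lies in $[\varepsilon r,2]$, and $(1-2\varepsilon)\Pi(0)+2\varepsilon\Pi(r)$ increases by
\[
\frac\Delta{10}-\frac{\Delta^2+2\varepsilon(1-2\varepsilon)r^2}{100}\ge\frac\Delta{10}-\frac{4\Delta}{100}\ge\frac{\varepsilon r}{20}.
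\]
Consequently
\begin{equation}\label{eq:push}
(1-2\varepsilon)\Pi(0)+2\varepsilon\Pi(r)\ge\frac{\varepsilon r}{20}\times(\text{number of pushes}).
\end{equation}
Say that the stage \emph{fails} if $\max\{\Pi(0),\Pi(r)\}\ge2R$ at its end. Let $\mathcal E_j$ be the event that $j$ is the first stage to fail.

\paragraph{A stage that does not fail.} Consider such a stage, run with the trial probability $p$. We claim that its regret is at least $N/20$ against every $u\in[0,\varepsilon r/2]$.

By \eqref{eq:push} the stage did not exhaust its pushes, so it contains $N/p$ trials. Inequality \eqref{eq:push} also gives $\Pi(0)\ge-8\varepsilon R=-N/20$ and, by concavity, $\Pi(2\varepsilon r)\ge0$. By concavity again, $\Pi(u)\ge-N/20$. At a trial, \eqref{eq:inst} equals $p(y-y^2)$ with $y=(z-u)/(4\varepsilon r)\in[1/8,3/4]$, which is at least $p/10$. The trials thus contribute at least $N/10$, and the claim follows.

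In particular, if no stage fails under $\P_0$, then $R_T(0)\ge JN/20=R$.

\paragraph{A stage that fails.} We claim that $\Reg_T\ge R$ on $\mathcal E_j$ under $\P_j$. Let $i$ and $r$ be the coordinate and the scale of stage $j$. Choose $u\in\{0,r\}$ with $\Pi(u)\ge2R$, and take the competitor whose $i$-th coordinate is $u$ and whose other coordinates vanish.

Every earlier stage on coordinate $i$ has a scale $r'$ with $u\le\varepsilon r'/2$. So, by the previous claim, all earlier stages contribute nonnegatively. A trial of stage $j$ contributes $\theta p(y-y^2)$ with $|y|\le1/(4\varepsilon)=2J$. These trials contribute at least $-6\theta NJ^2=-R$ in total. The pushes contribute at least $2R$, which proves the claim.

\paragraph{Change of measure.} If $\P_0(\Reg_T\ge R)>\delta$ we are done. Otherwise some stage fails with $\P_0$-probability at least $1/2$, and so $\P_0(\mathcal E_j)\ge1/(2J)$ for some $j$. Let $Z$ be the number of nonzero trials in stage $j$. Under $\P_0$ the mean of $e^Z$ is at most $(1+2p)^{N/p}\le e^{2N}$. Markov's inequality gives $\P_0(Z>2N+\kappa)\le\theta\le1/(4J)$. Hence
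\[
\P_0(\mathcal E_j,\ Z\le2N+\kappa)\ge\frac1{4J}\ge e^{-\kappa}.
\]
This event is determined by the seed and the observations up to the end of stage $j$. The likelihood ratio of $\P_j$ to $\P_0$ for these data is at least $\theta^Z$, because $1-\theta p\ge1-p$. Therefore
\[
\P_j(\Reg_T\ge R)\ge\P_j(\mathcal E_j)\ge e^{-\kappa(2N+\kappa+1)}\ge e^{-\Lambda/2-2\kappa^2}\ge e^{-3\Lambda/4}>\delta.
\]
This completes the proof. \qed

\section{Auxiliary results}\label{app:aux}

\subsection{Classical facts}

\begin{itemize}
\item A nonnegative supermartingale $(M_t)$ satisfies $\P(\sup_tM_t>u)\le\E[M_0]/u$ for $u>0$ \citep{Vi}.
\item The Araki--Lieb--Thirring inequality states that $\tr[(M^{1/2}XM^{1/2})^q]\le\tr(M^qX^q)$ for $M,X\succeq0$ and $q\ge1$ \citep{Ar}.
\item Linear images of log-concave laws are log-concave. A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \citep[Theorem 5.1 and Lemma 5.5]{LV}.
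\end{itemize}

\subsection{An exponential inequality for log-concave variables}

\begin{lemma}\label{lem:lc}
If $Y$ is a centered log-concave random variable, then $\E[e^{Y-64H(Y)}]\le1$.
\end{lemma}
\begin{proof}
Let $\sigma^2=\E[Y^2]$, which we may assume positive. If $\sigma\ge1/4$, the density of $Y$ is at most $4$. Splitting the integral at $|y|=1$,
\[
\E[e^{Y-64H(Y)}]\le4\Big(e^{1/256}\frac{\sqrt\pi}8+\frac{2e^{-63}}{127}\Big)<1.
\]
Now let $\sigma<1/4$. Inequality \eqref{eq:elem} gives
\[
e^{y-64H(y)}\le(1+y+y^2)e^{-63H(y)}\le1+y+y^2-\tfrac34\big(1-e^{-63H(y)}\big).
\]
The density bound gives $\P(|Y|\ge\sigma/4)\ge1/2$. Hence the expectation is at most $1-g(\sigma^2)$, where $g(s)=\frac38(1-e^{-63s/16})-s$. The function $g$ is concave, with $g(0)=0$ and $g(1/16)>0.019$. So it is nonnegative on $[0,1/16]$.
\end{proof}

\subsection{Discretization of the competitors}

\begin{lemma}\label{lem:grid}
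Assume {\bf (H1)} and {\bf (H2)}, and let $S\ge d$ be an integer. There is a deterministic set $\mathcal G_S\subset\K$ containing $v_0,\dots,v_d$ such that $\log|\mathcal G_S|\le2m_S$ and, a.s.,
\[
\Reg_T\le\max_{x\in\mathcal G_S}R_T(x)+\frac1{2\alpha}\qquad\text{for all }T\le S.
\]
\end{lemma}
\begin{proof}
Let $\mathcal G_S$ be the set of $x\in\K$ such that $b_1(x),\dots,b_d(x)$ are integer multiples of $1/(dS)$. It has at most $(2dS+1)^d\le e^{2m_S}$ points. Given $x\in\K$, rounding upwards provides a point $z$ with $b_i(z)\in[0,1/d)$ for $1\le i\le d$ such that the corresponding coordinates of $x'=(1-1/S)x+z/S$ are such multiples. The point $z$ lies in the simplex, so $x'\in\mathcal G_S$. The risks are convex by {\bf (H2)}, and Proposition~\ref{prop:self} gives $L_t(x')\le L_t(x)+1/(2\alpha S)$. Sum over $t\le T$.
\end{proof}

\end{document}
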